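\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\T}{\mathbf T}
\newcommand{\E}{\mathbf E}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title[A converse bound in the Littlewood--Offord problem]{A converse to the infinitely divisible bound in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eliseeva and Zaitsev bounded the concentration function of a weighted sum of independent copies of a random variable $X$ by that of a compound Poisson law built from the weights. We find the non-degenerate $X$ for which this bound can be reversed, up to a power, uniformly in the weights. For maximal probabilities this is possible if and only if the random walk with step $X$ has finite upper spectral dimension. As the Poisson intensity grows, the best exponent tends to this dimension. A reversal at all radii, up to a constant factor, holds exactly when $X$ also has finite variance, and the limiting exponent is the same.
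\end{abstract}

\maketitle

Consider a non-degenerate real random variable $X$ with distribution $F$, its independent copies $X_1,X_2,\ldots$, and weights $a=(a_1,\ldots,a_n)$, $a_k\in\R^d$. Let $F_a$ be the distribution of $S_a=\sum_{k=1}^nX_ka_k$. For a distribution $D$ on $\R^d$ and $\tau\ge0$, the concentration function $Q(D,\tau)$ is the supremum of the $D$-measures of closed Euclidean balls of diameter $\tau$. Thus $Q(D,0)$ is the mass of the largest atom. The problem of estimating $Q(F_a,\tau)$ in terms of $a$ goes back to Littlewood and Offord \cite{LO}. Its modern treatment by Fourier methods began with Hal\'asz \cite{Hal}, and was developed for the needs of random matrix theory by Rudelson and Vershynin \cite{RV}, Tao and Vu \cite{TV}, Nguyen and Vu \cite{NV} and others.

Eliseeva and Zaitsev \cite{EZ} isolated a step common to many of these arguments. Let $G$ be the distribution of $X_1-X_2$ and let $p(u)=G\{z:|z|\ge u\}$. For $\lambda>0$, let $H^\lambda$ be the infinitely divisible distribution, depending on $a$, with characteristic function
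$$
\widehat H^\lambda(t)=\exp\Big(-\frac\lambda2\sum_{k=1}^n\big(1-\cos\langle t,a_k\rangle\big)\Big),\qquad t\in\R^d,
$$
and put $H=H^1$. By \cite[Corollary 2]{EZ},
\begin{equation}\label{ez}
Q(F_a,\tau)\le c(d)\,Q\big(H^{p(u)},\tau/u\big),\qquad \tau,u>0 .
\end{equation}
Zaitsev \cite{Z16} treated $\tau=0$, G\"otze and Zaitsev \cite{GZ} refined the bound, and in \cite{EGZ} it was combined with the inequalities of Arak \cite{Arak} to obtain inverse theorems.

The right-hand side of \eqref{ez} retains very little information about $X$, and it is pointed out in \cite{EZ} that for Gaussian $X$ something is really lost. We ask for which $X$ the loss is at most a fixed power, whatever the weights, and what this power is. It turns out that both answers can be read off from the case of equal weights.

We use the following notation. The letter $c$ stands for positive absolute constants, not always the same. The relation $A\ll B$ means $A\le cB$, and $A\asymp B$ means $A\ll B\ll A$; subscripts show parameters on which the constants may depend. We write $\|x\|$ for the Euclidean norm, $|x|$ for the maximum norm, and $\#A$ for cardinality. Powers of distributions are convolution powers. The Shannon entropy of a discrete random element $Y$ is $h(Y)$; some value of $Y$ has probability at least $e^{-h(Y)}$. A subspace $W\subset\R^n$ is rational if it is spanned by integer vectors. Its height is $\hgt W=\det(W\cap\Z^n)\ge1$, and $P_W$ is the orthogonal projection onto it. The zero lattice has determinant $1$.

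We recall Ess\'een's inequality \cite{Ess} together with its converse (see \cite{Arak}, \cite{Z88}, \cite{EZ}).

\begin{lemma}\label{ess}
For any distribution $D$ on $\R^d$ and any $\tau>0$,
$$
Q(D,\tau)\ll_d\tau^d\int_{|t|\le1/\tau}|\widehat D(t)|\,dt .
$$
If $\widehat D\ge0$, then $\ll_d$ may be replaced by $\asymp_d$.
\end{lemma}

Our results are stated in terms of the upper spectral dimension of the random walk with step $X$,
$$
\delta(X)=2\limsup_{m\to\infty}\frac{\log\big(1/Q(F^m,0)\big)}{\log m}.
$$
By the Kolmogorov--Rogozin inequality, $1\le\delta(X)\le\infty$. If $F$ is not purely atomic, then $Q(F^m,0)$ decays at least exponentially and $\delta(X)=\infty$. Local limit theorems give the following examples. If $X$ takes finitely many values, then $\delta(X)$ is the rank of the group generated by their differences. If $X$ is symmetric and integer-valued with $\mathbf P(X=k)\sim b|k|^{-1-\alpha}$, where $b>0$ and $0<\alpha<2$, then $\delta(X)=2/\alpha$.

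The main results are Theorems \ref{t1} and \ref{t2}.

\begin{theorem}\label{t1}
Let $\delta(X)<\kappa<\infty$. Then there is $\lambda\ge2$, depending only on $F$ and $\kappa$, such that for all $n$, $d$ and $a$
\begin{equation}\label{main}
Q(F_a,0)\ge e^{-h(S_a)}\ge Q(H^\lambda,0)^\kappa .
\end{equation}
Conversely, if for some $b,\lambda,\kappa>0$ the inequality $Q(F_a,0)\ge b\,Q(H^\lambda,0)^\kappa$ holds for $d=1$, $a=(1,\ldots,1)$ and all $n$, then $\delta(X)\le\kappa$.
\end{theorem}

Since $Q(H^\lambda,0)$ does not increase with $\lambda$, it follows that, for every non-degenerate $X$,
$$
\lim_{\lambda\to\infty}\ \sup_{n,\,d,\,a\ne0}\ \frac{\log Q(F_a,0)}{\log Q(H^\lambda,0)}=\delta(X).
$$
The dependence of $\lambda$ on $F$ is unavoidable: take $n=1$ and $X$ uniform on a long interval of integers.

\begin{theorem}\label{t2}
Let $\E X^2<\infty$ and $\delta(X)<\kappa<\infty$. Then there are $\lambda=\lambda(F,\kappa)\ge2$ and $b=b(F,\kappa,d)>0$ such that for all $n$, $a$ and $\tau\ge0$
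\begin{equation}\label{main2}
Q(F_a,\tau)\ge b\,Q(H^\lambda,\tau)^\kappa .
\end{equation}
Conversely, if for some $b,\lambda,\kappa>0$ inequality \eqref{main2} holds for $d=1$, $a=(1,\ldots,1)$, all $n$ and all $\tau\ge0$, then $\E X^2<\infty$ and $\delta(X)\le\kappa$.
\end{theorem}

Denote by $\rho(a)$ the value of $Q(F_a,0)$ in the classical case $\mathbf P(X=\pm1)=1/2$.

\begin{corollary}\label{c1}
The following statements are equivalent.

{\rm(i)} $\delta(X)<\infty$.

{\rm(ii)} There is $C\ge1$ such that $Q(H,0)^C\le Q(F_a,0)\le Q(H,0)^{1/C}$ for all $n,d,a$.

{\rm(iii)} There is $C\ge1$ such that $\rho(a)^C\le Q(F_a,0)\le\rho(a)^{1/C}$ for all $n,d,a$.
\end{corollary}

\begin{corollary}\label{c2}
Fix $d$. There is $C\ge1$ such that
$$
C^{-1}Q(H,\tau)^C\le Q(F_a,\tau)\le C\,Q(H,\tau)^{1/C}
$$
for all $n$, $a$ and $\tau\ge0$ if and only if $\delta(X)<\infty$ and $\E X^2<\infty$.
\end{corollary}

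The general inequality of \cite{EZ} contains a free measure $V\le G$, whose best choice is left open there. For $X$ as in Corollary \ref{c2}, the simple choice leading to \eqref{ez} already gives the right order of $\log Q(F_a,\tau)$, up to constants depending on $F$ and $d$. Corollary \ref{c1} also identifies all the distributions whose maximal probabilities are polynomially equivalent to the classical ones. In the classical case itself there is an explicit bound.

\begin{theorem}\label{t3}
For all $n$, $d$, $a$ and $\lambda>0$,
$$
Q(H^\lambda,0)^{1+(\log4)/\lambda}\le\rho(a)\le Q(H^{1/2},0).
$$
No exponent smaller than $\max\{1,(\log4)/\lambda\}$ is valid for all $a$ on the left.
\end{theorem}

The upper bound here is the known direction. The main step towards Theorem \ref{t1} is the next result.

\begin{theorem}\label{t4}
Let $\delta(X)<\kappa<\infty$. There is $C=C(F,\kappa)$ such that, for every $n$ and every rational subspace $W\subset\R^n$,
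$$
h\big(P_W(X_1,\ldots,X_n)\big)\le\kappa\log\hgt W+C\dim W .
$$
\end{theorem}

The line spanned by $(1,\ldots,1)$ has height $\sqrt n$, so this fails for $\kappa<\delta(X)$. For $X$ uniform on an interval of integers, Theorem \ref{t4} is an entropy analog of the count of small solutions behind the Bombieri--Vaaler form of Siegel's lemma \cite{BV}.

Let us compare these results with earlier ones. Lemma \ref{ess} reverses \eqref{ez} at once if $\widehat F(u)\ge\exp(-C(1-\cos u))$ for all $u$. This covers symmetric integer-valued $X$ with finite variance and $\mathbf P(X=0)>1/2$, but not heavy tails or non-lattice distributions. The inverse theorems of \cite{TV} and \cite{NV} describe the weights when $\rho(a)\ge n^{-A}$, with constants depending on $A$. Tao \cite[Theorems 1.12 and 1.13]{Tao} described symmetric walks of polynomial growth at a single time scale, up to an exceptional set. We know of no earlier converse to \eqref{ez} for general $X$. In our results there are no exceptional weights, and the probabilities may be arbitrarily small in terms of $n$.

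The proof of Theorem \ref{t1} has two parts. First we place the weights in a rational subspace of controlled dimension and height (Lemma \ref{height}), using level sets of $\widehat H$ as in \cite{Hal} and a correlation inequality of Ginibre \cite{Gin}. Then we prove Theorem \ref{t4}. We split $W$ into layers, and in a layer whose height is about $\sqrt N$ per dimension we use a lattice model of the random walk at time about $N$. For a single $N$ such a model is close to those of \cite{NV} and \cite{Tao}. The additional point in Lemma \ref{struct} is that each model is a homomorphic image of the preceding one, so that every layer is paid for only once.

We use two deep results. The first is the weak polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite[Theorem 1.3]{GGMT}, which rests on \cite{GMT}.

\begin{lemma}\label{pfr}
If $A\subset\Z^n$ is finite and non-empty and $\#(A+A)\le K\#A$, then there is $A'\subset A$ with $\#A'\ge K^{-c}\#A$ whose affine hull has dimension at most $c\log K$.
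\end{lemma}

A lattice is called stable if it has determinant $1$ and all its sublattices have determinant at least $1$. The second result combines a theorem of Regev and Stephens-Davidowitz \cite[Theorem 6.7]{RS} with the solution of the slicing problem by Klartag and Lehec \cite{KL}.

\begin{lemma}\label{cov}
The covering radius of a stable lattice of rank $k$, in its linear span, is at most $c\sqrt k$.
\end{lemma}

We need it in the following form. The deduction uses standard arguments from \cite{Ban} and \cite{RS}.

\begin{lemma}\label{mass}
For any lattice $\Gamma\subset\R^n$ of rank $k$, any $x\in\R^n$ and any $\sigma>0$,
$$
\sum_{y\in\Gamma+x}e^{-\pi\|y\|^2/\sigma^2}\le c^k\max_{\Gamma'}\frac{\sigma^{\rk\Gamma'}}{\det\Gamma'},
$$
where $\Gamma'$ runs over all sublattices of $\Gamma$, including $\{0\}$.
\end{lemma}

\noindent{\bf Proof.} By Poisson summation, the sum is largest for $x=0$; denote this value by $\Theta_\sigma(\Gamma)$. Summing over cosets, we get $\Theta_\sigma(\Gamma)\le\Theta_\sigma(\Gamma')\,\Theta_\sigma(\Gamma/\Gamma')$ for primitive $\Gamma'$, where $\Gamma/\Gamma'$ is the projection of $\Gamma$ orthogonally to $\Gamma'$.

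Let $\Gamma$ be stable. Its Voronoi cell $V$ is symmetric and has volume $1$, so Lemma \ref{cov} gives, for $\sigma\ge1$,
$$
\sigma^k=\sum_{y\in\Gamma}\int_Ve^{-\pi\|y+v\|^2/\sigma^2}dv\ge\Theta_\sigma(\Gamma)\int_Ve^{-\pi\|v\|^2}dv\ge e^{-ck}\,\Theta_\sigma(\Gamma).
$$
By monotonicity, $\Theta_\sigma(\Gamma)\le(c\max\{1,\sigma\})^k$ for all $\sigma$.

An arbitrary lattice has a canonical filtration $\{0\}=\Gamma_0\subset\dots\subset\Gamma_m=\Gamma$, in which $\Gamma_i/\Gamma_{i-1}$ is a stable lattice of rank $k_i$ dilated by $d_i$, and $d_1<\dots<d_m$ (see \cite{Gr}, \cite{RS}). Hence $\Theta_\sigma(\Gamma)\le c^k\prod_{d_i<\sigma}(\sigma/d_i)^{k_i}$. The product equals $\sigma^{\rk\Gamma_j}/\det\Gamma_j$ for some $j$. $\square$
\medskip

Next we express $Q(H^\lambda,0)$ as an integral over a torus. The law $H^\lambda$ is that of $\sum\eta_ka_k$, where the $\eta_k$ are independent and integer-valued with $\E e^{2\pi iu\eta_k}=e^{-\lambda\sin^2\pi u}$. Let $L=\{z\in\Z^n:\sum z_ka_k=0\}$ and $W_a=L^\perp\subset\R^n$. The subspace $W_a$ is rational, contains the vectors $(a_{1i},\ldots,a_{ni})$, $i\le d$, and satisfies $W_a^\perp\cap\Z^n=L$. Let $\T_a$ be its image in $\R^n/\Z^n$, with Haar probability measure $d\theta$. By Fourier inversion,
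$$
Q(H^\lambda,0)=H^\lambda\{0\}=\int_{\T_a}e^{-\lambda\psi(\theta)}d\theta,\qquad\psi(\theta)=\sum_{k=1}^n\sin^2\pi\theta_k .
$$
Put $\varphi(\lambda)=-\log Q(H^\lambda,0)$, and let $\E_\lambda$ be the expectation with respect to the probability measure $e^{\varphi(\lambda)-\lambda\psi(\theta)}d\theta$. The function $\varphi$ is concave and non-decreasing, $\varphi(0)=0$, and
\begin{equation}\label{der}
\E_\lambda\psi=\varphi'(\lambda)\le\varphi(\lambda)/\lambda .
\end{equation}

Let $\mathcal C$ be the class of functions $\sum_{z\in\Z^n}b_z\cos2\pi\langle z,\theta\rangle$ with summable coefficients $b_z\ge0$. It is closed under multiplication. We include the short proof of Ginibre's inequality \cite{Gin}.

\begin{lemma}\label{gin}
If $f,g\in\mathcal C$, then $\E_\lambda f\ge0$ and $\E_\lambda(fg)\ge\E_\lambda f\;\E_\lambda g$.
\end{lemma}

\noindent{\bf Proof.} Functions of $\mathcal C$ have non-negative Haar integrals, and $e^{-\lambda\psi}\in\mathcal C$. This gives the first claim. For the second, we may take $f=\cos2\pi\langle z,\cdot\rangle$ and $g=\cos2\pi\langle z',\cdot\rangle$. Their covariance is a positive multiple of
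$$
\iint\big(f(\theta)-f(\theta')\big)\big(g(\theta)-g(\theta')\big)e^{-\lambda\psi(\theta)-\lambda\psi(\theta')}d\theta\,d\theta' .
$$
The substitution $\theta=u+v$, $\theta'=u-v$ is a surjective endomorphism of $\T_a^2$, so it preserves Haar measure. It turns the integrand into
$$
4e^{-\lambda n}s(u)s(v)\exp\Big(\lambda\sum_k\cos2\pi u_k\cos2\pi v_k\Big),
$$
where $s(u)=\sin2\pi\langle z,u\rangle\sin2\pi\langle z',u\rangle$. After expanding the exponential, the integral becomes a sum of squares. $\square$

\begin{lemma}\label{height}
Let $\lambda\ge2$ and $R=\varphi(\lambda)/\log\lambda$. There is a rational subspace $W\supset W_a$ with $\dim W\le cR$ and $\log\hgt W\le\varphi(\lambda)+cR$.
\end{lemma}

\noindent{\bf Proof.} If $a=0$, take $W=\{0\}$. Otherwise $Q(H^\lambda,0)\le\int_0^1e^{-\lambda\sin^2\pi u}du\le\lambda^{-1/2}$, so $R\ge1/2$. Since $\int_1^\lambda\varphi'\le R\log\lambda$, there is $\mu\in[1,\lambda]$ with $\mu\,\E_\mu\psi\le R$.

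Fix a smooth even function $g\ge0$ on $\R/\Z$ with support in $(-1/8,1/8)$ and $\int g^2=1$. Let $f=g*g$. Then $0\le f\le1$, $f$ vanishes outside $(-1/4,1/4)$, its Fourier coefficients are non-negative, and $f(u)\ge1-c\sin^2\pi u$. By the first claim of Lemma \ref{gin},
$$
\E_\mu f(\theta_k)\ge\max\Big\{\int f,\ 1-c\,\E_\mu\sin^2\pi\theta_k\Big\}\ge\exp\big(-c\,\E_\mu\sin^2\pi\theta_k\big).
$$
Put $\Phi(\theta)=\prod_kf(\theta_k)$. The second claim gives $\E_\mu\Phi\ge e^{-cR}$. As $n/2-\psi\in\mathcal C$, it also gives $\mu\,\E_\mu(\Phi\psi)\le R\,\E_\mu\Phi$. By Markov's inequality, at least half of $\E_\mu\Phi$ comes from the open set of $\theta\in\T_a$ with $|\theta|<1/4$ and $\mu\psi(\theta)<2R$. This set therefore has Haar measure at least $e^{-\varphi(\mu)-cR}$.

Let $r=\dim W_a$. For a prime $q$, put
$$
\Lambda_q=\Z^n+q^{-1}(W_a\cap\Z^n),\qquad A_q=\{\theta\in\Lambda_q:|\theta|<1/4,\ \mu\psi(\theta)<2R\}.
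$$
The group $\Lambda_q/\Z^n$ consists of the $q^r$ points of $q$-torsion in $\T_a$, and these equidistribute as $q\to\infty$. So $\#A_q\ge q^re^{-\varphi(\mu)-cR}$ for large $q$. The set $A_q+A_q$ injects into $\Lambda_q/\Z^n$, and $\mu\psi\le8R$ on it because $\sqrt\psi$ is subadditive. Hence, for large $q$,
$$
\#(A_q+A_q)\le e^{8R}\sum_{\theta\in\Lambda_q/\Z^n}e^{-\mu\psi(\theta)}\le2q^re^{8R-\varphi(\mu)}\le e^{cR}\,\#A_q .
$$
Lemma \ref{pfr}, applied to $qA_q$, gives $A'\subset A_q$ of affine dimension at most $cR$ with $\#A'\ge q^re^{-\varphi(\lambda)-cR}$.

On $A_q$ we have $\|\theta\|^2\le\psi(\theta)/4\le R/2$. Thus the lattice generated by $A'-A'$ has rank at most $cR$ and contains at least $\#A'$ points of norm at most $\sqrt{2R}$. By Lemma \ref{mass} with $\sigma=1$, there is a rational subspace $W$ with $\dim W\le cR$ and $\det(\Lambda_q\cap W)\le q^{-r}e^{\varphi(\lambda)+cR}$. If $i_q$ is the index of $\Z^n\cap W$ in $\Lambda_q\cap W$, then
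$$
1\le\hgt W\le i_q\,q^{-r}e^{\varphi(\lambda)+cR}.
$$
Since $i_q$ divides $q^r$, we must have $i_q=q^r$ for large $q$. This means that $\Lambda_q\subset W+\Z^n$.

There are only finitely many rational subspaces of $\R^n$ of bounded height, so one $W$ serves for infinitely many $q$. If $u\in W_a\cap\Z^n$ and $z\in W^\perp\cap\Z^n$, then all these $q$ divide $\langle u,z\rangle$. Hence $\langle u,z\rangle=0$, and $W_a\subset W$. $\square$
\medskip

We now construct the lattice models of the random walk.

\begin{lemma}\label{struct}
Let $\delta(X)/2<\beta<\infty$ and $0<\ve<1/10$. Let $N_1$ be sufficiently large in terms of $F,\beta,\ve$, and put $N_{j+1}=N_j^{1+\ve}$. Then there are finite sets $\{0\}\subset K_1\subset K_2\subset\dots\subset\R$, integers $s_j\le2\beta/\ve$, maps $y_j=(y_{jl})_{l\le s_j}:K_j\to\Z^{s_j}$ with $y_j(0)=0$, and homomorphisms $\omega_j:\Z^{s_j}\to\R$ and $T_j:\Z^{s_j}\to\Z^{s_{j+1}}$, such that
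\begin{gather}
\omega_j(y_j(x))=x,\qquad T_jy_j(x)=y_{j+1}(x)\qquad(x\in K_j),\label{sa}\\
\#K_j\le2N_j^\beta,\qquad G\{\R\setminus K_j\}\le N_j^{3\ve-1},\label{sb}\\
\prod_{l\le s_j}\max\{1,N_jv_{jl}\}\le N_j^{2\beta+\ve},\quad\text{where}\quad v_{jl}=\int_{K_j}y_{jl}^2\,dG.\label{sc}
\end{gather}
\end{lemma}

\noindent{\bf Proof.} We use the largeness of $N_1$ without further mention.

{\it The sets $K_j$.} Since $\delta(X)<\infty$, the laws $F$ and $G$ are discrete. We regard $\widehat G=|\widehat F|^2$ as a function on the compact group of all characters $\chi$ of the discrete group $\R$. Let $D_N$ be the compound Poisson law with $\widehat D_N=e^{-N(1-\widehat G)}$. For $m=\lceil N\rceil$ we have $\widehat D_N\ge\widehat G^m$. By the Cauchy--Schwarz inequality, for large $N$,
$$
D_N\{0\}\ge G^m\{0\}=\sum_x\big(F^m\{x\}\big)^2\ge Q(F^{2m},0)\ge N^{-\beta}.
$$
Put $\ell_N(x)=1-D_N\{x\}/D_N\{0\}$. This is the mean of $\frac12|1-\chi(x)|^2$ with respect to the probability density proportional to $\widehat D_N(\chi)$. So $\sqrt{\ell_N}$ is even and subadditive. At most $2N^\beta$ points satisfy $\ell_N\le1/2$. Also, by concavity of $-\log D_N\{0\}$ in $N$,
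$$
\int\ell_N\,dG=-\frac d{dN}\log D_N\{0\}\le\frac{\beta\log N}N .
$$

Define even subadditive functions $w_j:\R\to[0,\infty]$ by
$$
w_j(x)=2\log^2N_j\;\sup_{i\ge j}\,(N_i/N_j)^{1/4}\sqrt{\ell_{N_i}(x)} .
$$
They satisfy
\begin{gather}
\#\{x:w_j(x)\le\log^2N_j\}\le2N_j^\beta,\label{w1}\\
w_{j+1}\le(1+\ve)^2N_j^{-\ve/4}w_j\le N_j^{-\ve/5}w_j,\label{w2}\\
\int w_j^2\,dG\le4\beta\log^4N_j\sum_{i\ge j}\frac{\log N_i}{\sqrt{N_iN_j}}\le\frac{\log^6N_j}{N_j}.\label{w3}
\end{gather}
If $x\ne0$, then $w_j(x)>0$, since otherwise the multiples of $x$ would violate \eqref{w1}. Let $K_j=\{x:w_j(x)\le N_j^{-\ve}\}$. These sets increase by \eqref{w2}, and \eqref{sb} follows from \eqref{w1} and \eqref{w3}.

{\it The model at one scale.} Fix $j$ and omit it from the notation. Run through the non-zero points of $K$ in non-decreasing order of $w$. Keep a point unless it is a combination, with coefficients $0,\pm1$, of the points already kept. The resulting points $x_1,\ldots,x_m$ have distinct subset sums, and $m\ge1$ because $G$ is non-degenerate. A sum of at most $N^\ve$ of them has $w\le1$, so \eqref{w1} implies $m\le\log_2(2N^\beta)$.

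On $\R^m$ introduce a linear form and a Euclidean norm,
$$
\omega(z)=\sum_iz_ix_i,\qquad\|z\|_*^2=\frac1m\sum_iz_i^2\,w(x_i)^2 .
$$
Every $x\in K$ equals $\omega(\nu(x))$ for some $\nu(x)\in\{0,\pm1\}^m$ supported on indices with $w(x_i)\le w(x)$. Thus $\nu(0)=0$, and
\begin{equation}\label{norm}
\|\nu(x)\|_*\le w(x),\qquad\sum_i|z_i|\,w(x_i)\le m\|z\|_* .
\end{equation}

Choose, as long as possible, vectors $z^{(1)},z^{(2)},\ldots$ in $\Z^m\cap\ker\omega$, each at a $\|\cdot\|_*$-distance in $(0,1]$ from the linear span of the preceding ones. Let $U$ be the span of all of them. By rounding the coefficients one at a time, starting with the last, we see that any real combination of the first $i$ vectors is within $\sqrt i/2$ of an integer combination of them. In particular, we may assume that $\|z^{(i)}\|_*\le\sqrt m$ for all $i$.

Let $P$ be the $\|\cdot\|_*$-orthogonal projection with kernel $U$. Since $U$ is rational, $\Lambda=P\Z^m$ is a lattice. Put $y(x)=P\nu(x)$. As $\omega\circ P=\omega$, we have $\omega(y(x))=x$, and $\|y(x)\|_*\le w(x)$. Because the selection has stopped,
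\begin{equation}\label{inj}
y\in\Lambda,\quad\omega(y)=0,\quad\|y\|_*\le1\quad\Longrightarrow\quad y=0 .
\end{equation}
Each $y\in\Lambda$ has a preimage in $\Z^m$ of norm at most $\|y\|_*+\sqrt m/2$. By \eqref{norm} and \eqref{inj}, $\omega$ maps $\{y\in\Lambda:\|y\|_*\le1/2\}$ injectively into $\{w\le m^{3/2}\}$. Since $m^{3/2}\le\log^2N$,
\begin{equation}\label{ball}
\#\{y\in\Lambda:\|y\|_*\le1/2\}\le2N^\beta .
\end{equation}

Let $s=\rk\Lambda\le m$. The lattice $\Lambda$ is generated by vectors of norm at most $N^{-\ve}$. Taking combinations of $s$ independent ones in \eqref{ball}, we get $(N^\ve/2m)^s\le2N^\beta$, whence $s\le2\beta/\ve$. A Minkowski reduced basis $b_1,\ldots,b_s$ of $\Lambda$ satisfies
$$
\|b_l\|_*\le CN^{-\ve}\le1,\qquad|u_l|\,\|b_l\|_*\le C\Big\|\sum_iu_ib_i\Big\|_*\quad(u\in\R^s),
$$
with $C\ge1$ depending only on $\beta/\ve$. Counting in \eqref{ball} the points with $|u_l|\le(2s\|b_l\|_*)^{-1}$ for all $l$, we find $\prod_l\|b_l\|_*^{-1}\le2(2s)^sN^\beta$. Identify $\Lambda$ with $\Z^s$ by means of this basis. By \eqref{w3}, $\max\{1,Nv_l\}\le C^2\|b_l\|_*^{-2}\log^6N$, and \eqref{sc} follows.

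{\it Passage to the next scale.} Mark the objects of scale $j+1$ with a prime. Define a linear map on $\R^m$ by $Tz=\sum_iz_i\,y'(x_i)$. Then $T\Z^m\subset\Lambda'$ and $\omega'\circ T=\omega$. By \eqref{w2} and \eqref{norm},
$$
\|Tz\|_*'\le N^{-\ve/5}m\|z\|_* .
$$
So the vectors $Tz^{(i)}$ and $T\nu(x)-y'(x)$, $x\in K$, belong to $\Lambda'\cap\ker\omega'$ and have norm at most $1$. By \eqref{inj} at scale $j+1$, they vanish. Hence $T=TP$. The restriction of $T$ to $\Lambda$ therefore maps $\Lambda$ into $\Lambda'$ and $y(x)$ to $y'(x)$. This completes the proof of \eqref{sa}. $\square$
\medskip

\noindent{\bf Proof of Theorem \ref{t4}.} Choose $\beta>\delta(X)/2$ and $0<\ve<1/10$ so that
\begin{equation}\label{par}
2(\beta+\ve)(1+\ve)/(1-5\ve)\le\kappa .
\end{equation}
Apply Lemma \ref{struct} with $N_1=N_1(F,\beta,\ve)$ large enough for the estimates below, and put $M_j=N_j^{1-5\ve}$. Let $\xi=(\xi_1,\ldots,\xi_n)$ have independent coordinates with law $G$. Adding an independent vector does not decrease entropy, so it suffices to bound $h(P_W\xi)$.

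Take $J$ with $M_J\ge(\hgt W)^2$ and put $W_J=W$. For $j=J-1,\ldots,1$, let $W_j$ minimize $M_j^{-\dim U/2}\hgt U$ over rational subspaces $U\subset W_{j+1}$. Put $W_0=\{0\}$, $P_j=P_{W_j}$ and $k_j=\dim W_j-\dim W_{j-1}$. Comparing the minimizer $W_{j-1}$ with $U=W_j$ and summing over $j$, we get
\begin{equation}\label{tel}
\frac12\sum_{j=2}^Jk_j\log M_{j-1}\le\log\hgt W .
\end{equation}

The lattice $P_j\Z^n$ is dual to $W_j\cap\Z^n$. Its primitive sublattices are $P_j\Z^n\cap U^\perp$ with rational $U\subset W_j$, and their determinants are $\hgt U/\hgt W_j$. By the choice of $W_j$ (or of $J$, if $j=J$),
\begin{equation}\label{slope}
\det\Gamma\ge M_j^{-\rk\Gamma/2}\quad\text{for all sublattices }\Gamma\subset P_j\Z^n .
\end{equation}
Let $e_1,\ldots,e_n$ be the standard basis and $I_j=\{k:P_je_k\ne0\}$. By \eqref{slope}, $\|P_je_k\|^2\ge1/M_j$ for $k\in I_j$. Since $\sum_k\|P_je_k\|^2=\dim W_j$,
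\begin{equation}\label{supp}
\#I_j\le M_j\dim W .
\end{equation}

Extend $y_j$ by zero outside $K_j$, and let $\zeta_j(x)=x\,\mathbf 1\{x\notin K_j\}$. By \eqref{sa}, for all real $x$,
\begin{equation}\label{rec}
y_{j+1}(x)=T_jy_j(x)+y_{j+1}(\zeta_j(x)),\qquad x=\omega_j(y_j(x))+\zeta_j(x).
\end{equation}
Put $Y_{jl}=(y_{jl}(\xi_k))_{k\le n}\in\Z^n$. Let $Z_j$ be the collection of the vectors $P_jY_{jl}$, $l\le s_j$, and the numbers $\zeta_j(\xi_k)$, $k\in I_j$. Let $Z_0$ be constant. The map $P_j$ is linear and ignores the coordinates outside $I_j$. So \eqref{rec} shows that $Z_{j-1}$ determines all the vectors $P_{j-1}Y_{jl}$, and that $Z_J$ determines $P_W\xi$. By the chain rule,
\begin{equation}\label{chain}
h(P_W\xi)\le\sum_{j=1}^Jh(Z_j\mid Z_{j-1})\le\sum_{j=1}^J\Big(\sum_{l\le s_j}h(P_jY_{jl}\mid P_{j-1}Y_{jl})+\#I_j\;h(\zeta_j(\xi_1))\Big).
\end{equation}

Given $P_{j-1}Y_{jl}$, the vector $V=(P_j-P_{j-1})(Y_{jl}-\E Y_{jl})$ determines $P_jY_{jl}$. It lies in a translate of the lattice $\Gamma=P_j\Z^n\cap W_{j-1}^\perp$, which has rank $k_j$. The coordinates of $Y_{jl}$ are independent with variance at most $v_{jl}$, so $\E\|V\|^2\le k_jv_{jl}$. Put $\sigma^2=\max\{v_{jl},1/N_j\}$. Gibbs' inequality, Lemma \ref{mass} and \eqref{slope} give
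\begin{align*}
h(P_jY_{jl}\mid P_{j-1}Y_{jl})&\le\frac{\pi\,\E\|V\|^2}{\sigma^2}+\sup_x\,\log\sum_{y\in\Gamma+x}e^{-\pi\|y\|^2/\sigma^2}\\
&\le k_j\Big(c+\frac12\log\max\{1,N_jv_{jl}\}\Big).
\end{align*}
By \eqref{sc} and the bound $s_j\le2\beta/\ve$, the sum of these terms over $l$ is at most $(\beta+\ve)k_j\log N_j$.

Almost surely, $\zeta_j(\xi_1)$ is the sum over $i\ge j$ of the variables $\xi_1\mathbf 1\{\xi_1\in K_{i+1}\setminus K_i\}$. By \eqref{sb}, the $i$-th of them has at most $2N_{i+1}^\beta$ non-zero values, of total probability at most $N_i^{3\ve-1}$. Therefore
$$
h(\zeta_j(\xi_1))\le\sum_{i\ge j}N_i^{3\ve-1}\log\big(2eN_iN_{i+1}^\beta\big)\le N_j^{4\ve-1}.
$$
By \eqref{supp}, the last terms in \eqref{chain} add up to at most $\dim W\sum_jN_j^{-\ve}\le\dim W$. Thus
$$
h(P_W\xi)\le(\beta+\ve)\sum_{j=1}^Jk_j\log N_j+\dim W .
$$
For $j\ge2$ we have $\log N_j=\frac{1+\ve}{1-5\ve}\log M_{j-1}$. Now \eqref{par} and \eqref{tel} give the theorem with $C=1+(\beta+\ve)\log N_1$. $\square$
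\medskip

\noindent{\bf Proof of Theorem \ref{t1}.} Take $\delta(X)<\kappa'<\kappa$, and let $C$ be the constant of Theorem \ref{t4} for $\kappa'$. For $\lambda\ge2$, let $W$ be given by Lemma \ref{height}. Since $W\supset W_a$, the sum $S_a$ is a function of $P_W(X_1,\ldots,X_n)$. Hence
$$
h(S_a)\le\kappa'\log\hgt W+C\dim W\le\Big(\kappa'+\frac{c(\kappa'+C)}{\log\lambda}\Big)\varphi(\lambda).
$$
This is at most $\kappa\varphi(\lambda)$ once $\lambda$ is large in terms of $F$ and $\kappa$, which proves \eqref{main}.

For $a=(1,\ldots,1)$ we have $F_a=F^n$, while $H^\lambda$ is a law on $\Z$ with variance $\lambda n/2$. By Chebyshev's inequality, $Q(H^\lambda,0)\gg_\lambda n^{-1/2}$. The converse statement follows. $\square$
\medskip

\noindent{\bf Proof of Theorem \ref{t2}.} Take $\delta(X)<\kappa'<\kappa$, so that $\kappa'>1$, and let $\lambda$ be given by Theorem \ref{t1} for $\kappa'$. The case $\tau=0$ is then settled, and by scaling we may assume that $\tau=1$. Constants in this proof may depend on $F,\kappa,d$.

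Put $\gamma=Q(H^\lambda,1)$ and $R=\log(1/\gamma)+C_0$. If $C_0\ge1$ is large enough, then by Lemma \ref{ess} the compact set
$$
A=\{t:|t|\le1,\ \widehat H^\lambda(t)\ge e^{-R}\}
$$
satisfies $\int_A\widehat H^\lambda(t)\,dt\gg\gamma$. Among the $d\times d$ matrices with rows in $A$, choose $T$ with the largest $\Delta=|\det T|$. Then $0<\Delta\ll1$, and Cramer's rule shows that $A\subset\{T^{\top}u:|u|\le1\}$. By the second part of Lemma \ref{ess}, the law $D$ of $\sum\eta_kTa_k$ satisfies
$$
Q(D,1)\gg\int_{|u|\le1}\widehat H^\lambda(T^\top u)\,du\gg\gamma/\Delta\gg e^{-R}.
$$

Write $Ta_k=2\pi(m_k+r_k)$ with $m_k\in\Z^d$ and $|r_k|\le1/2$. Since the rows of $T$ lie in $A$, we have $\lambda\sum_kr_{ki}^2\le R/4$ for each $i\le d$. Consequently,
$$
\E\exp\Big(\pm\sum_k\eta_kr_{ki}\Big)=\exp\Big(\frac\lambda2\sum_k(\cosh r_{ki}-1)\Big)\le e^R .
$$
So $\mathbf P(|\sum\eta_kr_k|>C_1R)\le Q(D,1)/4$ for a large constant $C_1$. It follows that $\sum\eta_km_k$ belongs with probability $\gg\gamma/\Delta$ to a fixed set of $\ll R^d$ integer points. It therefore has an atom of mass $\gg\gamma/(\Delta R^d)$. Theorem \ref{t1}, applied to the weights $m_k$, gives
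$$
\exp\Big(-h\Big(\sum X_km_k\Big)\Big)\gg\big(\gamma/(\Delta R^d)\big)^{\kappa'} .
$$

The coordinates of $\sum X_kr_k$ have variance $\ll R$, so the vector of their integer parts has entropy at most $d\log R+C_2$. By subadditivity of entropy, the pair formed by this vector and $\sum X_km_k$ takes some value with probability $\gg(\gamma/\Delta)^{\kappa'}R^{-d\kappa'-d}$. On this event $TS_a$ lies in a fixed cube of side $2\pi$. The singular values of $T$ are $\ll1$ and have product $\Delta$, so the preimage of the cube is covered by $\ll1/\Delta$ balls of diameter $1$. Hence
$$
Q(F_a,1)\gg\Delta^{1-\kappa'}\gamma^{\kappa'}R^{-d\kappa'-d}\gg\gamma^\kappa .
$$

For the converse, $\tau=0$ gives $\delta(X)\le\kappa$ by Theorem \ref{t1}. Now take $a=(1,\ldots,1)$ and $\tau=\sqrt n$. Then $Q(H^\lambda,\sqrt n)\gg_\lambda1$, while Lemma \ref{ess} and the inequality $|\widehat F|\le e^{-(1-\widehat G)/2}$ give
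$$
Q(F^n,\sqrt n)\ll\int_{-1}^1\exp\Big(-\frac n2\big(1-\widehat G(u/\sqrt n)\big)\Big)du .
$$
If $\E X^2=\infty$, then $G$ has infinite variance, and by Fatou's lemma the integrand tends to zero for $u\ne0$. The integral then tends to zero, contradicting \eqref{main2}. $\square$
\medskip

\noindent{\bf Proof of Theorem \ref{t3}.} We first recall the argument of \cite{EZ} and \cite{Z16}, to see that no constant factor is needed at $\tau=0$. For any non-degenerate $X$, put $p=G\{z\ne0\}$. The bound $|\widehat F|\le e^{-(1-\widehat G)/2}$ and Jensen's inequality give
$$
|\widehat F_a(t)|\le\exp\int\log\widehat H(zt)\,G\{dz\}\le\frac1p\int_{z\ne0}\widehat H^p(zt)\,G\{dz\}.
$$
Averaging over growing cubes in $t$ and using the inversion formula for atoms, we obtain
\begin{equation}\label{up}
Q(F_a,0)\le Q(H^p,0).
\end{equation}
For random signs $p=1/2$, which is the upper bound of the theorem.

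For the lower bound, note that $\rho(a)$ is at least the probability that two independent copies of $S_a$ coincide. Put $u_k=\E_\lambda\sin^2\pi\theta_k$. Lemma \ref{gin} shows that $u_k\le1/2$ and that
$$
\rho(a)\ge\int_{\T_a}\prod_k\cos^2\pi\theta_k\,d\theta\ge e^{-\varphi(\lambda)}\,\E_\lambda\prod_k\cos^2\pi\theta_k\ge e^{-\varphi(\lambda)}\prod_k(1-u_k).
$$
We have $1-u\ge4^{-u}$ on $[0,1/2]$, and $\sum u_k\le\varphi(\lambda)/\lambda$ by \eqref{der}. The lower bound follows.

An exponent valid for all $a$ is at least $1$ by Theorem \ref{t1}. It is at least $(\log4)/\lambda$ because, for $n=1$ and $a_1\ne0$, we have $\rho(a)=1/2$ and $Q(H^\lambda,0)\ge e^{-\lambda/2}$. $\square$
\medskip

\noindent{\bf Proof of Corollaries \ref{c1} and \ref{c2}.} By concavity of $\varphi$,
$$
Q(H^p,0)\le Q(H,0)^p\quad(p\le1),\qquad Q(H^\lambda,0)\ge Q(H,0)^\lambda\quad(\lambda\ge1).
$$
So (i) and (ii) are equivalent by Theorem \ref{t1} and \eqref{up}, while (ii) and (iii) are equivalent by Theorem \ref{t3}.

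For $\tau>0$, the same two inequalities hold up to factors depending on $d,p,\lambda$, by Lemma \ref{ess} and Jensen's inequality. Fix $u>0$ with $p(u)>0$. Covering a ball of diameter $\tau/u$ by balls of diameter $\tau$, we deduce from \eqref{ez} that $Q(F_a,\tau)\ll_{F,d}Q(H,\tau)^{p(u)}$. The rest of Corollary \ref{c2} follows from Theorem \ref{t2}. $\square$

\begin{thebibliography}{99}

\bibitem{Arak} T.~V.~Arak, On the approximation by the accompanying laws of $n$-fold convolutions of distributions with nonnegative characteristic functions, Theory Probab. Appl. {\bf25} (1980), 221--243.

\bibitem{Ban} W.~Banaszczyk, New bounds in some transference theorems in the geometry of numbers, Math. Ann. {\bf296} (1993), 625--635.

\bibitem{BV} E.~Bombieri, J.~Vaaler, On Siegel's lemma, Invent. Math. {\bf73} (1983), 11--32.

\bibitem{EGZ} Yu.~S.~Eliseeva, F.~G\"otze, A.~Yu.~Zaitsev, Arak inequalities for concentration functions and the Littlewood--Offord problem, Theory Probab. Appl. {\bf62} (2018), 196--215.

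\bibitem{EZ} Yu.~S.~Eliseeva, A.~Yu.~Zaitsev, On the Littlewood--Offord problem, J. Math. Sci. (N.Y.) {\bf214} (2016), 467--473; arXiv:1411.6872.

\bibitem{Ess} C.-G.~Ess\'een, On the concentration function of a sum of independent random variables, Z. Wahrscheinlichkeitstheorie Verw. Geb. {\bf9} (1968), 290--308.

\bibitem{Gin} J.~Ginibre, General formulation of Griffiths' inequalities, Comm. Math. Phys. {\bf16} (1970), 310--328.

\bibitem{GZ} F.~G\"otze, A.~Yu.~Zaitsev, A new bound in the Littlewood--Offord problem, arXiv:2112.12574.

\bibitem{GGMT} W.~T.~Gowers, B.~Green, F.~Manners, T.~Tao, On a conjecture of Marton, Ann. of Math. (2) {\bf201} (2025), 515--549; arXiv:2311.05762.

\bibitem{Gr} D.~R.~Grayson, Reduction theory using semistability, Comment. Math. Helv. {\bf59} (1984), 600--634.

\bibitem{GMT} B.~Green, F.~Manners, T.~Tao, Sumsets and entropy revisited, arXiv:2306.13403.

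\bibitem{Hal} G.~Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, Period. Math. Hungar. {\bf8} (1977), 197--211.

\bibitem{KL} B.~Klartag, J.~Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal. {\bf35} (2025); arXiv:2412.15044.

\bibitem{LO} J.~E.~Littlewood, A.~C.~Offord, On the number of real roots of a random algebraic equation. III, Rec. Math. [Mat. Sbornik] N.S. {\bf12} (1943), 277--286.

\bibitem{NV} H.~Nguyen, V.~Vu, Optimal inverse Littlewood--Offord theorems, Adv. Math. {\bf226} (2011), 5298--5319.

\bibitem{RS} O.~Regev, N.~Stephens-Davidowitz, A reverse Minkowski theorem, Ann. of Math. (2) {\bf199} (2024), 1--49; arXiv:1611.05979.

\bibitem{RV} M.~Rudelson, R.~Vershynin, The Littlewood--Offord problem and invertibility of random matrices, Adv. Math. {\bf218} (2008), 600--633.

\bibitem{Tao} T.~Tao, Inverse theorems for sets and measures of polynomial growth, Q. J. Math. {\bf68} (2017), 13--57; arXiv:1507.01276.

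\bibitem{TV} T.~Tao, V.~Vu, Inverse Littlewood--Offord theorems and the condition number of random discrete matrices, Ann. of Math. (2) {\bf169} (2009), 595--632.

\bibitem{Z88} A.~Yu.~Zaitsev, Multidimensional generalized method of triangular functions, J. Soviet Math. {\bf43} (1988), 2797--2810.

\bibitem{Z16} A.~Yu.~Zaitsev, A bound for the maximal probability in the Littlewood--Offord problem, J. Math. Sci. (N.Y.) {\bf219} (2016), 743--746.

\end{thebibliography}

\end{document}
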